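# A Study of Maximal Coverage at High Confidence and with Short Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Almuallim and Dietterich proposed rating a learning algorithm by its *coverage*, a count of the Boolean concepts on $n$ features that it PAC-learns from $m$ uniformly drawn examples. They noticed that their upper bound is loose when the failure probability $\delta$ is very small, and that one of their best algorithms does nothing but memorize. This paper turns both observations into sharp limits, for fixed accuracy $\epsilon<1/2$ and for $m\to\infty$ with $m=o(2^n)$. We determine the largest possible coverage to within a factor $2^{o(m)}$, for every exponential rate of decay of $\delta$ and every limit $b\ge m$ on the number of bits in the hypothesis. An algorithm that beats all $m$-bit algorithms by an exponential factor must, on almost all successful runs, expose a constant fraction of its training instances. When $m=o(2^{n/2})$ and $\delta$ decays fast enough, we find the optimum to within a factor $1+o(1)$. Away from the rates at which it jumps, it is the size of one $\epsilon$-ball or of an even number of them.

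## 1 Introduction

The coverage framework [Dietterich 89] fixes the sample size and asks how many concepts a single algorithm can learn. Its main results are in [Almuallim and Dietterich 92, 94]. Let $N=2^n$, and let $V$ be the number of concepts within error $\epsilon$ of a given one. An algorithm that ignores its sample has coverage $V$. For $m=o(N)$, their counting bound says that no algorithm exceeds $V(2-2\epsilon)^m2^{o(m)}$. They give two ways to improve on $V$. Multi-Balls decodes the sample to a word of an error-correcting code. Large-Ball stores the examples that contradict a default concept.

Two matters are left unsettled by that work:

- The counting bound hardly changes as $\delta$ decreases. Yet they prove that at $\delta=0$ (with $\epsilon<1/4$) the coverage is at most $V$. The transition between these bounds is not described.
- They dismiss Large-Ball because it memorizes. This leaves open whether an algorithm that does not memorize could do as well as those that do.

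We therefore ask three questions:

1. How much coverage is possible for a given confidence and a given hypothesis length?
2. Must an algorithm with nearly maximal coverage memorize its sample?
3. How does the coverage finally fall to $V$?

We answer these for fixed $\epsilon<1/2$ and $m\to\infty$ with $m=o(N)$. First, suppose that $\delta=2^{-(E+o(1))m}$ stays away from 1, and that hypotheses have $b=(\mu+o(1))\,m\log(N/m)\ge m$ bits. Theorems 1 and 2 show that the largest coverage is

$$V\cdot 2^{\,m\left(R(E)+\lambda\min\{a(E),\,\mu\}\right)+o(m)}. \tag{1}$$

The explicit quantities $R$, $a$ and $\lambda$ are defined in Section 2. The first term is earned by decoding and the second by storing examples, and nothing else improves the exponent. Second, any exponent above $R(E)$ allows a constant fraction of the training instances to be located from the hypothesis (Theorem 3). Third, if $m=o(\sqrt N)$ and $E$ lies beyond the point where $R$ and $a$ both vanish, the optimum is a step function of $E$. Between jumps it is asymptotic to one of $V,2V,4V,6V,\dots$ (Theorem 4).

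Our contribution lies mainly in the upper bounds. The case $E=0$, $\mu=\infty$ of (1) needs only the earlier counting bound and a random-coding argument. The function $R$ is the inverse of the random-coding exponent of the binary symmetric channel [Elias 55]. That exponent is also achievable by fountain codes, whose receivers see only some positions of a codeword [Wang and Luo 09]. Lemma 5 adapts the strong converse of [Wolfowitz 57] and the straight-line argument of [Shannon et al. 67]. The even numbers come from the bound of [Plotkin 60], which plays a similar role in [Shannon et al. 67]. These tools presuppose a code and independent noise, and a learning algorithm comes with neither. We show that the concepts it learns must supply both.

Memorization has been proved necessary for particular families of learning problems [Feldman 20], [Brown et al. 21], [Feldman et al. 25]. In Theorem 3 no problem is prescribed. The algorithm chooses which concepts to learn, and only their number is assumed.

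## 2 Definitions and Notation

A *concept* is a Boolean function on the $N$ instances, and $d(c,h)$ counts the instances on which $c$ and $h$ differ. Fix $0<\epsilon<1/2$ and put $r=\lfloor\epsilon N\rfloor$. Let $Ball(h)=\{c:d(c,h)\le r\}$. Its size is $V=\binom N{\le r}$, where $\binom N{\le r}=\sum_{i\le r}\binom Ni$.

A *sample* is a sequence of labeled instances. A training sample for $c$ consists of $m$ independent uniform instances labeled by $c$. An algorithm maps it, possibly using an independent random seed, to a hypothesis $h$. The algorithm *succeeds* if $c\in Ball(h)$, and it *learns* $c$ if it succeeds with probability at least $1-\delta$. Its *coverage* is the number of concepts it learns.

An algorithm *uses $b$ bits* if it has at most $2^b$ different outputs over all samples and seeds. We allow $b=\infty$. Working space and running time are unrestricted.

Logarithms are to base 2. Throughout, $n\to\infty$ and we assume

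$$m\to\infty,\quad m=o(N),\quad \limsup\delta<1,\quad \frac{\log(1/\delta)}m\to E<\infty,\quad b\ge m,\quad \frac b{m\log(N/m)}\to\mu\le\infty. \tag{2}$$

A constant $\delta$ has $E=0$. Inequalities are asserted for large $n$. Error terms may depend on fixed constants, but not on the algorithm, set of concepts or sample under discussion.

Let $H$ be the binary entropy and $D(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. We use the standard bounds $2^{tH(k/t)}/(t+1)\le\binom tk\le 2^{tH(k/t)}$. The upper one also holds for $\binom t{\le k}$ when $k\le t/2$. Put

$$\lambda=\log\frac{1-\epsilon}\epsilon,\quad Z=2\sqrt{\epsilon(1-\epsilon)},\quad q_c=\frac{\sqrt\epsilon}{\sqrt\epsilon+\sqrt{1-\epsilon}},\quad E_c=D(q_c\|\epsilon),\quad E_0=\log\frac2{1+Z}.$$

Expanding the logarithms gives $2^{-H(\epsilon)}=(1-\epsilon)2^{-\lambda\epsilon}$ and

$$D(q\|\epsilon)+1-H(q)=E_0+2D(q\|q_c). \tag{3}$$

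In particular, $E_0-E_c=1-H(q_c)>0$.

**Definition:** Let $a(E)$ be the smallest $a\in[0,\epsilon]$ with $D(a\|\epsilon)\le E$. For $E\le E_c$, let $q(E)\in[\epsilon,q_c]$ solve $D(q\|\epsilon)=E$. Set

$$R(E)=\begin{cases}1-H(q(E))&\text{if }E\le E_c,\\ \max\{E_0-E,\,0\}&\text{if }E\ge E_c.\end{cases}$$

□

Finally, fix an integer $K$ with $Z^K\le\epsilon/32$, and let

$$\eta=\Big(\frac{m+n}N\Big)^{1/4},\qquad z_\ell=1-(1-Z)\frac{\ell}{2\ell-1}\quad(\ell\ge1).$$

Then $\eta\to0$ and $\eta^2N/m\to\infty$. The numbers $z_\ell$ increase from $z_1=Z$ toward $2^{-E_0}$.

## 3 Upper Bound on Coverage

**Theorem 1** *Under assumptions (2), every algorithm that uses $b$ bits has coverage at most*

$$V\cdot 2^{\,m\left(R(E)+\lambda\min\{a(E),\,\mu\}\right)+o(m)}.$$

Let $L$ be such an algorithm and let $C$ be the set of concepts it learns. We divide $C$ into clusters, bound their number, and then bound their size. Lemmas 8–12 are in the appendix. Each estimate of a success or failure probability is derived for an arbitrary fixed seed and then averaged over seeds.

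### 3.1 Clusters

**Lemma 1** *All but $o(V)$ members of $C$ can be partitioned into clusters $C_1,\dots,C_M$, with centers $g_1,\dots,g_M$ more than $2Km$ apart, such that each $C_j$ is a disjoint union of pieces of the following kind. A piece has at least $4^{-m}V$ members and lies in $Ball(p)$ for some $p$ with $d(p,g_j)\le2Km$. One piece, the core $A_j$, has $p=g_j$.*

**Proof:** While some $Ball(p)$ contains at least $4^{-m}V$ remaining members of $C$, remove them as a piece. Let $C'$ be what is left. For fixed instances there are at most $2^m$ outputs, and each succeeds on fewer than $4^{-m}V$ members of $C'$. Hence $(1-\delta)|C'|\le2^{-m}V$.

Among the points $p$ used, select a maximal set with pairwise distances above $2Km$. These are the centers. Give each center its own piece, and give every other piece to a center within $2Km$ of its point $p$. □

Call a set $A$ *dense around $g$* if $|A|\ge4^{-m}V$ and all its members are within $r+2Km$ of $g$. Both $C_j$ and $A_j$ are dense around $g_j$. An example $(x,y)$ is an *exception* if $y\ne g(x)$.

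For a sample $s$ of length $t$ with $k$ exceptions, let $A_s$ be the members of $A$ consistent with $s$, and put

$$P_A(s)=N^{-t}\,\frac{|A_s|}{|A|},\qquad W_g(s)=N^{-t}\epsilon^k(1-\epsilon)^{t-k}.$$

The first is the probability of $s$ when the target is uniform in $A$. The second is its probability when the labels of $g$ are flipped independently at rate $\epsilon$. The next two lemmas compare these laws.

An instance is *typical* for a nonempty set of concepts if the fraction of them that differ from $g$ there is within $\eta\epsilon$ of $\epsilon$. A sample is *regular* for $A$ if each of its instances is typical for $A_u$, where $u$ is the part of the sample before it. A repeated instance is never typical, since its fraction is 0 or 1.

**Lemma 2** *Let $A$ be dense around $g$ and let $t\le m$. If $s$ is a regular sample of length $t$, then*

$$P_A(s)\ge(1-\eta)^tW_g(s),\qquad |A_s|\ge(\epsilon/8)^mV,$$

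*and at most $\eta N$ instances are atypical for $A_s$. There are at least $\binom tk((1-\eta)N)^t$ regular samples of length $t$ with exactly $k$ exceptions.*

**Proof:** At a typical instance, an exception retains at least a fraction $(1-\eta)\epsilon$ of the consistent concepts. The other label retains at least $(1-\eta)(1-\epsilon)$. This gives the first inequality. Both fractions exceed $\epsilon/2$, which gives the second. Lemma 11 then bounds the number of atypical instances. For the count, prescribe the positions of the exceptions and choose typical instances one after another. □

**Lemma 3** *There is $\zeta=o(1)$ with the following property. If $A$ is dense around $g$, then with $P_A$-probability at least $1-\zeta$, a sample $s$ of length $m$ has at least $(1-\zeta)m$ distinct instances, has $(\epsilon\pm\zeta)m$ distinct exceptions, and satisfies $|A_s|=|A|\,2^{-m(H(\epsilon)\pm\zeta)}$.*

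We call such a sample *ordinary*.

**Proof:** Under $P_A$, each new instance is uniform and independent of the past. It is an exception with probability equal to the fraction of currently consistent concepts that differ from $g$ there.

Given the instances, there are $2^m$ labelings, so $|A_s|<4^{-m}|A|$ has probability at most $2^{-m}$. Since $4^{-m}|A|\ge(\epsilon/8)^mV$, Lemma 11 shows that each step is atypical with probability at most $\eta+2^{-m}$. By Markov's inequality, with probability $1-o(1)$ there are only $o(m)$ atypical steps, and hence only $o(m)$ repetitions.

The number of exceptions minus the sum of their conditional probabilities is a martingale with variance at most $m$. So with probability $1-o(1)$ there are $\epsilon m+o(m)$ exceptions. Multiplying the fractions retained at the typical steps now gives $|A_s|\le|A|2^{-mH(\epsilon)+o(m)}$.

For the reverse inequality, given the instances, the number $Y$ of labelings with $\epsilon m+o(m)$ exceptions is $2^{mH(\epsilon)+o(m)}$. Those with $|A_s|<|A|/(mY)$ have total probability at most $1/m$. □

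### 3.2 The Number of Clusters

Say that $s$ is *decoded as $j$* if $d(L(s),g_j)\le Km$. This holds for at most one $j$. By Lemma 10,

$$d(h,p)>Km\quad\Longrightarrow\quad|Ball(h)\cap Ball(p)|\le2(\epsilon/32)^mV. \tag{4}$$

A sample that is regular or ordinary for $A_j$ leaves at least $(\epsilon/8)^mV$ consistent members of $A_j$. If it is not decoded as $j$, then $L$ succeeds on at most a fraction $2\cdot4^{-m}$ of them.

Let $F_j(u)$ be the probability, for a target uniform in $A_j$, that the training sample begins with $u$ and $L$ fails.

**Lemma 4** *Let $i\ne j$ and $z=1-(1-Z)\,d(g_i,g_j)/N$. Suppose that $u$ has length $t\le m$, is regular for both cores, and has $W_{g_i}(u)=W_{g_j}(u)=w$. Then*

$$F_i(u)+F_j(u)\ge w\,z^{m-t}\,2^{-o(m)}.$$

**Proof:** Extend $u$ by a random sequence $v$ of $m-t$ examples. At each step allow only instances that are typical for both current consistent sets. Among the allowed examples $e$, choose one with probability proportional to $\sqrt{W_{g_i}(e)W_{g_j}(e)}$.

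The two labels of an instance have total weight $1/N$ where the centers agree and $Z/N$ where they differ. By Lemma 2, the normalizing sum is at least $z-2\eta$. Thus the probability $Q(v)$ of the extension satisfies

$$\sqrt{W_{g_i}(v)W_{g_j}(v)}\ge(z-2\eta)^{m-t}Q(v).$$

Where the centers differ, the two labels are equally likely. The number of exceptions to $g_i$ minus the number of exceptions to $g_j$ is therefore a martingale with steps of size at most 1. With probability at least $3/4$, its final absolute value is at most $2\sqrt m$. For such $v$, the smaller of $W_{g_i}(v)$ and $W_{g_j}(v)$ is at least $2^{-\lambda\sqrt m}$ times their geometric mean. Summing over these $v$ and using Lemma 2,

$$\sum_v\min\{P_{A_i}(uv),P_{A_j}(uv)\}\ge\tfrac34(1-\eta)^m\,2^{-\lambda\sqrt m}\,w\,(z-2\eta)^{m-t}.$$

Each $uv$ is regular for both cores and is decoded as at most one of them. So it contributes at least half of this minimum to $F_i(u)+F_j(u)$. Since $z\ge Z>0$, the lemma follows. □

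**Lemma 5** $M\le2^{mR(E)+o(m)}$.

**Proof:** First let $E=0$. Let $n_j$ be the number of samples decoded as $j$, so that $\sum_jn_j\le(2N)^m$. By Lemma 3, the success probability on $A_j$ is at most

$$\zeta+2\cdot4^{-m}+n_jN^{-m}2^{-m(H(\epsilon)-\zeta)}.$$

Summing over $j$ gives $M(1-\delta-o(1))\le2^{m(1-H(\epsilon)+\zeta)}$, as required.

Now let $E>0$, and suppose that $M\ge2^{\rho m}$ along a subsequence, with $\rho>R(E)$. There are $q\in(\epsilon,1/2)$ and $\tau\in[0,1]$ such that

$$\tau(1-H(q))<\rho,\qquad \tau D(q\|\epsilon)+(1-\tau)E_0<E. \tag{5}$$

They can be chosen as follows:

- If $E\le E_c$, take $\tau=1$ and $q$ slightly below $q(E)$.
- If $E_c<E\le E_0$, take $q=q_c$ and $\tau$ slightly above $(E_0-E)/(E_0-E_c)$.
- If $E>E_0$, take $q=q_c$ and $\tau=0$.

Put $t=\lfloor\tau m\rfloor$, $k=\lfloor qt\rfloor$ and $w=N^{-t}\epsilon^k(1-\epsilon)^{t-k}$. For a sample $u$ of length $t$, let $J(u)$ be the set of $j$ such that $u$ is regular for $A_j$ and has exactly $k$ exceptions to $g_j$. By Lemma 2,

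$$\sum_u|J(u)|\ge T:=M\binom tk((1-\eta)N)^t.$$

There are $(2N)^t$ samples $u$, and this is $o(T)$ by the first part of (5).

Fix $\ell$. Repeated use of Lemma 12 arranges all but at most $2\ell$ members of each $J(u)$ in disjoint pairs for which $z\ge z_{\ell+1}$. Over all $u$, this yields at least $T/3$ pairs. Lemma 4 gives

$$M\delta\ge\sum_u\sum_jF_j(u)\ge\frac T3\,w\,z_{\ell+1}^{\,m-t}\,2^{-o(m)}=M\,2^{-tD(q\|\epsilon)-o(m)}\,z_{\ell+1}^{\,m-t}.$$

Hence $E\le\tau D(q\|\epsilon)+(1-\tau)\log(1/z_{\ell+1})$. Letting $\ell\to\infty$ contradicts (5). □

### 3.3 The Size of a Cluster

We need two counting facts. The first refines Lemma 6 of [Almuallim and Dietterich 94]. Suppose that a sample has $t\le m$ distinct instances and that $h$ misclassifies $v$ of them. By Lemma 9, the number of consistent concepts in $Ball(h)$ is at most

$$\binom{N-t}{\le r-v}=V(1-\epsilon)^t\,2^{-\lambda v+o(m)}. \tag{6}$$

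Second, fix $\gamma>0$ and a set of at most $6Km$ instances. The probability that at least $\gamma m$ of the $m$ draws fall in this set is at most

$$2^m(6Km/N)^{\gamma m}=(m/N)^{(\gamma-o(1))m}. \tag{7}$$

**Lemma 6** *Fix $0<\kappa'<\kappa$. Suppose that $|C_j|\ge2^{\lambda\kappa m}V$ and that the target is uniform in $C_j$. Except with probability $o(1)$, either $L$ fails, or its output $h$ has $d(h,g_j)\le3Km$ and correctly classifies at least $\kappa'm$ distinct exceptions in the sample.*

**Proof:** Condition on the piece containing the target, which lies in some $Ball(p)$. For fixed instances there are at most $2^m$ outputs. By (4), the probability of succeeding with $d(h,p)>Km$ is at most $2^m\cdot2(\epsilon/32)^m\cdot4^m=o(1)$. This proves the claim about $d(h,g_j)$.

Next take a sample $s$ that is ordinary for $C_j$, and suppose that $h$ is correct on fewer than $\kappa'm$ of its distinct exceptions. Then (6) applies with $t\ge(1-\zeta)m$ and $v\ge(\epsilon-\zeta-\kappa')m$. So $h$ succeeds on at most

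$$V\,2^{-mH(\epsilon)+\lambda\kappa'm+o(m)}$$

consistent concepts. But $|(C_j)_s|\ge V2^{-mH(\epsilon)+\lambda\kappa m-o(m)}$. Given such a sample, the probability of success is therefore $o(1)$. □

**Lemma 7** *Every cluster has at most $V\,2^{\lambda m\min\{a(E),\mu\}+o(m)}$ members.*

**Proof:** Suppose that, along a subsequence, some cluster has $|C_j|\ge2^{\lambda\kappa m}V$ with $\kappa>0$. We show that $\kappa\le\mu$ and $\kappa\le a(E)$.

Let $0<\kappa'<\kappa$. With probability at least $1-\delta-o(1)$, the output has both properties in Lemma 6. Then at least $\kappa'm$ draws fall in the set where $h\ne g_j$, which has at most $3Km$ members. Apply (7) to each of the at most $2^b$ outputs within $3Km$ of $g_j$:

$$1-\delta-o(1)\le2^b(m/N)^{(\kappa'-o(1))m}.$$

Thus $\kappa'\le\mu$. Also $\kappa'\le\epsilon$, because an ordinary sample has at most $(\epsilon+\zeta)m$ distinct exceptions. Hence $\kappa\le\min\{\epsilon,\mu\}$, which settles the case $E=0$.

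Now let $E>0$, and suppose that $\kappa>a(E)$. Choose $a'$ with $a(E)<a'<\kappa$, so that $D(a'\|\epsilon)<E$. Consider the samples of length $m$ that are regular for $C_j$ and have $\lfloor a'm\rfloor$ exceptions. By Lemma 2, their total probability is at least $2^{-mD(a'\|\epsilon)-o(m)}>2\delta$. Each has distinct instances and leaves at least

$$V(1-\epsilon)^m\,2^{\lambda(\kappa-a')m-o(m)}$$

consistent members of $C_j$. By (6), every hypothesis fails on more than half of these. The failure probability on $C_j$ thus exceeds $\delta$, a contradiction. □

**Proof of Theorem 1:** Lemma 1 gives $|C|\le M\max_j|C_j|+o(V)$. Apply Lemmas 5 and 7. □

## 4 The Multi-Large-Balls Learning Algorithm

The algorithm in Figure 1 attains the bound. It extends the Two-Large-Balls algorithm of [Almuallim and Dietterich 94] to many centers and limits the number of stored examples.

> **Algorithm Multi-Large-Balls** (*Sample*)
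> 1. Among the built-in centers $g_1,\dots,g_M$, find one, $g$, that misclassifies the fewest examples of *Sample*.
> 2. Collect the first $k$ distinct instances of *Sample* that $g$ misclassifies, or all of them if there are fewer.
> 3. Return $g$ with its values on these instances reversed.

*Figure 1: The Multi-Large-Balls Algorithm.*

**Theorem 2** *Under assumptions (2), the centers and $k$ can be chosen so that Multi-Large-Balls uses $b$ bits and has coverage at least*

$$V\cdot 2^{\,m\left(R(E)+\lambda\min\{a(E),\,\mu\}\right)-o(m)}.$$

**Proof:** Fix $0<\rho<R(E)$ and $0<\kappa<\min\{a(E),\mu\}$. If either range is empty, set that parameter to 0. Let $M=\lfloor2^{\rho m}\rfloor$ and $k=\lfloor\kappa m\rfloor$.

There are at most $M\binom N{\le k}$ outputs. The logarithm of this number is at most $m$ if $\kappa=0$, and at most $\kappa m\log(N/m)+O(m)$ otherwise. So the algorithm uses $b$ bits.

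By Lemma 8 and a union bound, independent uniform centers have all pairwise distances in $(1/2\pm\eta)N$ with probability $1-o(1)$. Fix such centers. Call $c$ *balanced* for $g_j$ if, within each set $\{x:g_i(x)\ne g_j(x)\}$ with $i\neq j$, the fraction of instances where $c\ne g_j$ is within $\eta$ of $d(c,g_j)/N$. By Lemma 8, among the concepts at any given distance from $g_j$, the unbalanced fraction is at most $2Me^{-2\eta^2N/3}=o(1)$.

Let $c$ be balanced for $g_j$, with $d(c,g_j)=r+k$. We show that each of the following fails with probability at most $2^{-E'm}$, for some constant $E'>E$.

**Claim 1:** Step 1 selects $g_j$.

**Claim 2:** The sample contains at least $k$ distinct exceptions to $g_j$.

Claim 1 is trivial if $\rho=0$. Otherwise $E<E_0$. Fix $i\ne j$, and record whether a random example is misclassified by $g_j$ and whether it is misclassified by $g_i$. By balance, each of the four outcomes has $1+o(1)$ times the probability it would have for independent coins of biases $\epsilon$ and $1/2$. Take a union bound over $i$. The probability that $g_j$ makes exactly $qm$ mistakes and some rival makes no more is at most $2^{-mf(q)+o(m)}$, where

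$$f(q)=D(q\|\epsilon)+\max\big\{0,\;1-H(\min\{q,\tfrac12\})-\rho\big\}.$$

There are $m+1$ values of $qm$, and $f$ is continuous on $[0,1]$. So it suffices to show that $f(q)>E$ for every $q$. This is clear when $D(q\|\epsilon)>E$.

Suppose that $D(q\|\epsilon)\le E$. Then $q<1/2$, since (3) gives $D(\frac12\|\epsilon)\ge E_0$. Therefore $f(q)\ge E_0+2D(q\|q_c)-\rho$. If $E\ge E_c$, this is at least $E_0-\rho>E$. If $E<E_c$, then $q\le q(E)\le q_c$, and it is at least

$$E_0+2D(q(E)\|q_c)-\rho=E+R(E)-\rho>E.$$

Claim 2 is trivial if $\kappa=0$. Otherwise, until $k$ distinct exceptions have appeared, each draw gives a new one with probability at least $(r+1)/N\ge\epsilon$. Comparison with a binomial variable bounds the failure probability by $2^{-mD(\kappa\|\epsilon)}$. Here $D(\kappa\|\epsilon)>E$, because $\kappa<a(E)$.

When both claims hold, the output is at distance $r$ from $c$. So $c$ is learned. No concept is counted for two centers, since each would be selected with probability above $1/2$. By Lemma 9, the coverage is at least

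$$(1-o(1))\,M\binom N{r+k}=V\,2^{m(\rho+\lambda\kappa)-o(m)}.$$

Letting $\rho$ and $\kappa$ approach their limits sufficiently slowly completes the proof. □

Theorems 1 and 2 establish (1). Table 1 gives some values for $\epsilon=0.05$. The earlier counting bound gives 0.926 in every cell.

*Table 1: The Optimal Coefficient of $m$ in (1) for $\epsilon=0.05$.*

| $E$ | 0 | 0.01 | 0.1 | 0.3 | 0.5 |
|---|---|---|---|---|---|
| Unrestricted ($\mu=\infty$) | 0.926 | 0.719 | 0.392 | 0.178 | 0 |
| Short hypotheses ($\mu=0$) | 0.714 | 0.606 | 0.392 | 0.178 | 0 |

Lengthening the hypothesis from $m$ bits to any $o(m\log(N/m))$ bits does not change the coefficient. Further gains begin only when the hypothesis is long enough to name a constant fraction of the training instances.

## 5 The Necessity of Memorization

We next show that a hypothesis achieving such gains really does name those instances.

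**Theorem 3** *Assume (2), and let $L$ have coverage at least $V2^{m(R(E)+\lambda\kappa)-o(m)}$ for a constant $\kappa>0$. There is a map $X$ from hypotheses to sets of at most $3Km$ instances, depending only on $L$ and the parameters, with the following property. Let the target be uniform among the concepts that $L$ learns, and fix $0<\kappa'<\kappa$. Except with probability $o(1)$, either $L$ fails, or $X(h)$ contains at least $\kappa'm$ distinct training instances, where $h$ is the output.*

**Proof:** Given $h$, find a nearest center $g$ from Lemma 1. Let $X(h)$ be the set where $h\ne g$ if this has at most $3Km$ members, and the empty set otherwise.

Choose $\kappa'<\kappa_1<\kappa_2<\kappa$. By Lemmas 1 and 5, all but an $o(1)$ fraction of $C$ lies in clusters with at least $2^{\lambda\kappa_2m}V$ members. Condition on the target lying in such a cluster $C_j$. By Lemma 6, we may assume that a successful $h$ is within $3Km$ of $g_j$ and differs from it on at least $\kappa_1m$ distinct training instances. Then $d(h,g)\le3Km$ and $d(g,g_j)\le6Km$.

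By Lemma 5 there are at most $2^m$ centers. Apply (7) with $\gamma=\kappa_1-\kappa'$ and take a union bound. With probability $1-o(1)$, every center within $6Km$ of $g_j$ differs from $g_j$ on fewer than $\gamma m$ training instances. Hence $h$ differs from $g$ on at least $\kappa'm$ of them. □

For comparison, a set of $3Km$ instances chosen without seeing $h$ contains only $o(m)$ training instances on average. For constant $\delta$, the theorem applies with $\kappa=\epsilon$ to every algorithm within a factor $2^{o(m)}$ of the unrestricted optimum. All such algorithms therefore memorize.

## 6 Coverage at Very High Confidence

When $2^{-E}$ is below both $1-\epsilon$ and $(1+Z)/2$, formula (1) says only that the optimum is $2^{o(m)}V$. For $m=o(\sqrt N)$, which includes all sample sizes polynomial in $n$, we can be much more precise.

**Theorem 4** *Assume (2), $m=o(\sqrt N)$ and $2^{-E}<1-\epsilon$. The largest coverage of any algorithm is*

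$$(1+o(1))\,V\ \text{ if }\ 2^{-E}<z_1,\qquad\qquad(2\ell+o(1))\,V\ \text{ if }\ z_\ell<2^{-E}<z_{\ell+1}.$$

**Proof:** We first show that each cluster has at most $(1+o(1))V$ members. Call a sample *clean* if its instances are distinct and it has no exception to $g_j$. For every $c\in C_j$, the training sample is clean with probability at least

$$\big(1-\epsilon-(2K+1)m/N\big)^m=(1-o(1))(1-\epsilon)^m.$$

Since $\delta=o((1-\epsilon)^m)$, the same estimate holds for the event that the sample is clean and $L$ succeeds. For fixed instances there is only one clean labeling, so this event occurs for at most $\binom{N-m}{\le r}$ targets. By Lemma 9,

$$|C_j|\,(1-o(1))(1-\epsilon)^m\le(1+o(1))(1-\epsilon)^mV.$$

Next, apply Lemma 4 with $u$ empty. Every pair of centers satisfies $2\delta\ge z^m2^{-o(m)}$, and so $z\le2^{-E}+o(1)$. Since always $z\ge z_1$, there is at most one cluster when $2^{-E}<z_1$. By Lemma 12, any $2\ell+1$ centers include a pair with $z\ge z_{\ell+1}$. So there are at most $2\ell$ clusters when $2^{-E}<z_{\ell+1}$. Lemma 1 now gives both upper bounds.

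A constant algorithm has coverage $V$. For the other lower bound, split the instances into $\binom{2\ell}\ell$ nearly equal blocks, indexed by the $\ell$-subsets of $\{1,\dots,2\ell\}$. Let $g_j$ be 1 on the blocks whose index contains $j$. Any two of these centers differ on a fraction $\Delta+o(1)$ of the instances, where $\Delta=\ell/(2\ell-1)$. Run the algorithm of Figure 1 with $k=0$.

By Lemmas 8 and 9, all but $o(V)$ members of $Ball(g_j)$ are balanced and at distance at least $r-m$ from $g_j$. Take such a target and fix $i\ne j$. For a random example, let $Y=1$ if $g_i$ is correct and $g_j$ is not, $Y=-1$ in the opposite case, and $Y=0$ otherwise. The expectation of $2^{\lambda Y/2}$ is

$$1-\Delta+\Delta\big(\epsilon2^{\lambda/2}+(1-\epsilon)2^{-\lambda/2}\big)+o(1)=z_\ell+o(1).$$

The rival $g_i$ can be selected only if the $m$ values of $Y$ have a nonnegative sum. By Markov's inequality, the probability that any rival is selected is at most $2\ell(z_\ell+o(1))^m\le\delta$. As in Theorem 2, no target is counted twice. The coverage is thus at least $(2\ell-o(1))V$. □

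For $\epsilon\le(2-\sqrt2)/4\approx0.146$, we have $(1+Z)/2\le1-\epsilon$, so every step occurs. Table 2 shows the first four for $\epsilon=0.05$. The remaining steps accumulate at 0.718.

*Table 2: Optimal Coverage for $\epsilon=0.05$ and $m=o(\sqrt N)$.*

| Limit of $\delta^{1/m}$ | below 0.436 | 0.436–0.624 | 0.624–0.662 | 0.662–0.678 |
|---|---|---|---|---|
| Limit of coverage$/V$ | 1 | 2 | 4 | 6 |

On the first step, the bound that Almuallim and Dietterich proved for $\delta=0$ remains asymptotically valid. On the second, our construction is their Two-Balls algorithm, which is therefore asymptotically optimal there among all algorithms.

## 7 Conclusion and Future Extensions

For fixed accuracy and $m\to\infty$ with $m=o(2^n)$, decoding and storing exceptions together attain the optimal coverage exponent. This holds at every exponential rate of confidence and for every hypothesis length of at least $m$ bits. Whatever lies beyond the decoding term requires memorization. The objection that Almuallim and Dietterich raised against Large-Ball thus applies, at constant $\delta$, to every coverage-maximizing algorithm in this range.

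Several cases remain open. When $m$ is a constant fraction of $N$, Lemma 11 no longer forces the exceptions to resemble independent noise. We have not determined the coverage at the jumps of Theorem 4, or whether its condition $m=o(\sqrt N)$ can be relaxed. Our algorithm also searches exponentially many centers, and we do not know how much of (1) can be attained in polynomial time.

## Appendix

**Lemma 8** [Hoeffding 63] *Make $t$ uniform draws, with or without replacement, from a population in which a fraction $p$ is marked. Let $Y$ count the marked items drawn. For $q\ge p$,*

$$\Pr[Y\ge qt]\le2^{-tD(q\|p)}\le e^{-2t(q-p)^2}.$$

*For $q\le p$, the same bounds hold for $\Pr[Y\le qt]$.*

**Lemma 9** *Uniformly over integers $0\le t\le m$ and $|v|\le m$, both $\binom{N-t}{r+v}$ and $\binom{N-t}{\le r+v}$ equal $V(1-\epsilon)^t2^{\lambda v+o(m)}$. Moreover, $\binom{N-m}{\le r}\le(1+o(1))(1-\epsilon)^mV$.*

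**Proof:** Since $(r+v)/(N-t)\to\epsilon<1/2$, comparison with a geometric series shows that each sum, including $V$, is within a constant factor of its last term. Start from $\binom Nr$. In the stated range, lowering the upper index by 1 multiplies the coefficient by $(1+o(1))(1-\epsilon)$. Changing the lower index by $\pm1$ multiplies it by $(1+o(1))2^{\pm\lambda}$. This proves the first statement.

For the second, we have

$$\binom{N-m}{r-i}\le\binom N{r-i}\Big(1-\frac{r-i}N\Big)^m\le\binom N{r-i}(1-\epsilon)^me^{2(i+1)m/N}.$$

Also $\binom N{r-i}\le2^{-\lambda i}V$. Summing over $i$,

$$\frac{\binom{N-m}{\le r}}{(1-\epsilon)^mV}\le1+\sum_{i\ge0}2^{-\lambda i}\big(e^{2(i+1)m/N}-1\big)=1+o(1).$$

□

**Lemma 10** $|Ball(g)\cap Ball(h)|\le2Z^{d(g,h)}V$.

**Proof:** A concept at least as close to $h$ as to $g$ differs from $g$ on at least half of the instances where $g\ne h$. Among the concepts at any given distance $w\le r$ from $g$, Lemma 8 bounds the fraction that do so by $2^{-d(g,h)D(1/2\|\epsilon)}=Z^{d(g,h)}$. Add the same bound with $g$ and $h$ exchanged. □

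The next lemma uses a standard entropy argument, of the kind found in [Raz 98].

**Lemma 11** *If $|A|\ge(\epsilon/8)^mV$ and every member of $A$ is within $r+2Km$ of $g$, then at most $\eta N$ instances are atypical for $A$.*

**Proof:** Let $p_x$ be the fraction of $A$ that differs from $g$ at $x$. Then $\sum_xp_x\le\epsilon N+2Km$. Subadditivity of entropy gives

$$\sum_xH(p_x)\ge\log|A|\ge NH(\epsilon)-O(m+n).$$

Since $D(p\|\epsilon)=H(\epsilon)+\lambda(p-\epsilon)-H(p)$, it follows that $\sum_xD(p_x\|\epsilon)=O(m+n)$. The second inequality in Lemma 8 then gives $\sum_x(p_x-\epsilon)^2=O(m+n)=O(\eta^4N)$. Each atypical instance contributes more than $\eta^2\epsilon^2$ to this sum. So there are $O(\eta^2N)$ of them, which is at most $\eta N$. □

**Lemma 12** [Plotkin 60] *Among any $2\ell+1$ concepts, two are within distance $\frac{\ell+1}{2\ell+1}N$.*

**Proof:** Each instance separates at most $\ell(\ell+1)$ of the $\ell(2\ell+1)$ pairs. Average over the pairs. □
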